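# Pseudo-Labeling for Unsupervised Domain Adaptation with General Convex Losses: A Sharp Curvature Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the least-squares theory of covariate shift extends to kernel methods with a general convex loss, such as quantile, Huber or expectile regression. The conditional law of the response is unknown and need not vary smoothly with the covariate. The answer depends on the Hölder exponent $s$ of the curvature of the conditional risk; in quantile regression, this curvature is the conditional density. When $s=1$, a polynomial-time pseudo-labeling method attains the least-squares minimax risk for every bounded kernel and every source–target pair, up to logarithmic factors and parametric terms. For every $s<1$, no method has this property. We prove an upper bound with the additional term $d_n^{1-s}/n_{\rm eff}$, where $n_{\rm eff}$ is the effective labeled sample size and $d_n$ is the statistical dimension of the source. A worst-case lower bound matches it up to logarithms.

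**Keywords:** Covariate shift, convex losses, kernel quantile regression, pseudo-labeling, minimax optimality.

## 1 Introduction

Under covariate shift, a learner has labeled data from one covariate distribution and must predict under another, from which it sees only unlabeled points. For kernel ridge regression, Wang (2023) showed that $n$ source labels are worth at least $n_{\rm eff}$ target labels. The number $n_{\rm eff}$ compares the second-moment operators of the two domains, so it remains informative when there is no density ratio. Weill and Wang (2026) extended this guarantee to kernel generalized linear models (GLMs), for kernels with bounded eigenfunctions and eigenvalues of order at most $j^{-2}$.

It is natural to ask whether this is a law of kernel methods in general. The obstacle is that pseudo-labels must come from an undersmoothed model. The noise of such a model averages out under the square loss, but a nonlinear score turns it into bias. In a GLM the nonlinearity is known and smooth. In quantile regression the score is discontinuous, and its mean is an unknown function that differs at every covariate value. We show that the law survives when the curvature of the conditional risk is Lipschitz, and fails for every smaller Hölder exponent.

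**Contributions.**

- **Methodology:** We build an imputation model by splitting each iterate into spectral bands. In each band, the part below the noise level passes through a finite-difference linearization of the score, with a step equal to that noise level. The rest passes through the score itself.
- **Theory:** With Lipschitz curvature, the resulting estimator attains the least-squares minimax risk of each source–target pair, for every bounded kernel. With $s$-Hölder curvature it pays an extra $d_n^{1-s}/n_{\rm eff}$, which cannot be avoided. For example, if both domains have the same polynomial eigenvalue decay and $n_{\rm eff}\ge n/B$, then the least-squares rate can be guaranteed if and only if $B\lesssim n^s$, up to logarithms.

**Related Work.** For the square loss, Ma, Pathak and Wainwright (2023) obtained minimax rates under density ratio conditions, and Wang (2023) adapted to an unknown shift by pseudo-labeling. Pathak, Wainwright and Xiao (2024) gave a sharp variational formula for the minimax risk of linear models with a given design. Our benchmark $\mathfrak M_n$ is a simplified functional of that type.

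Two works are closest to ours. Weill and Wang (2026) treat GLMs by bounding the nonlinear remainder with a pointwise $n^{-1/4}$ rate, which is where their kernel conditions enter (see Section 5.4). Feng et al. (2023) treat general losses, assuming bounded eigenfunctions. If the density ratio is at most $B$ and the target eigenvalues decay as $j^{-2\alpha}$, their unweighted estimator has the bound $\widetilde O((B^2/n)^{2\alpha/(2\alpha+1)})$. They replace $B^2$ by $B$ when the ratio is known. With Lipschitz curvature we obtain the latter rate even if the ratio is unknown or does not exist. Our lower bound shows that their strong convexity assumption would not suffice for this.

Bias caused by many nuisance parameters goes back to Neyman and Scott (1948). It underlies the dimension conditions used in quantile regression (Kato, Galvao and Montes-Rojas, 2012; Belloni et al., 2019; He et al., 2023). Smoothness thresholds of a similar kind occur in functional estimation (Koltchinskii and Zhilova, 2021). Our construction uses soft thresholding (Donoho and Johnstone, 1994) and finite-difference curvature estimates (Powell, 1991). The lower bound uses moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

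**Notations.** We write $[z]_a=\max\{-a,\min\{z,a\}\}$ and $a\wedge b=\min\{a,b\}$. The norm of $L^2(\mathcal P)$ is $\|\cdot\|_{\mathcal P}$. For an operator $A\succeq0$, let $\|v\|_A^2=\langle v,Av\rangle$, and let $\mu_i(A)$ be its $i$-th largest eigenvalue. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameters of Assumption 2 and, where they appear, on the decay exponents. Throughout, $n,n_0\ge3$.

## 2 Problem setup

### 2.1 Convex losses under covariate shift

**Assumption 1 (Kernel and random design).** $\mathcal F$ is a separable reproducing kernel Hilbert space with a measurable feature map $\Phi$, so that $f(x)=\langle f,\Phi(x)\rangle$, and $\|\Phi(x)\|_{\mathcal F}\le1$. We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$ with $x_i\sim\mathcal P$. Independently, we observe i.i.d. covariates $(x_{0i})_{i\le n_0}$ from $\mathcal Q$. The conditional law of $y$ given $x$ is the same in both domains.

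Let the loss $\ell(u,y)$ be convex in $u$, with right derivative $\psi(u,y)$. The conditional score and the target excess risk are
$$m_x(u)=\mathbb E[\psi(u,y)\mid x],\qquad \mathcal R(f)=\mathbb E_{x\sim\mathcal Q}\big[\ell(f(x),y)-\ell(f^*(x),y)\big],$$
where $f^*(x)$ minimizes the conditional risk. We call $m_x'$ the *curvature*.

**Example 1 (GLMs).** If $\ell(u,y)=a(u)-yu$, then $m_x'=a''$.

**Example 2 (Quantile regression).** At level $q$, we have $\psi(u,y)=\mathbf 1\{y\le u\}-q$, and $m_x'$ is the conditional density of $y$.

**Example 3 (Huber and expectile regression).** The curvatures are $\mathbb P(|y-u|\le c\mid x)$ and $q+(1-2q)\mathbb P(y\le u\mid x)$, respectively. Both are Lipschitz when the conditional density is bounded.

### 2.2 Measures of difficulty

Let $\Sigma=\mathbb E_{\mathcal P}[\Phi\otimes\Phi]$, $\Sigma_0=\mathbb E_{\mathcal Q}[\Phi\otimes\Phi]$ and $\mathcal N(\rho)=\operatorname{Tr}[\Sigma(\Sigma+\rho I)^{-1}]$. Define
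$$n_{\rm eff}=\sup\{t\le n: t\Sigma_0\preceq n\Sigma+I\},\qquad d_n=1+\inf_{\rho>0}\{n\rho+\mathcal N(\rho)\},$$
$$\mathfrak M_n=\sup\big\{\operatorname{Tr}(\Sigma_0\Omega):\ 0\preceq\Omega\preceq(n\Sigma+I)^{-1},\ \operatorname{Tr}\Omega\le1\big\}.$$
The first quantity is Wang's effective sample size, with its constant set to one. The ratio $d_n/n$ is the usual risk bound on the source. The functional $\mathfrak M_n$ is the least-squares benchmark for the pair $(\mathcal P,\mathcal Q)$. Appendix A shows that
$$\max\Big\{\frac1{n_{\rm eff}}-\frac1n,\ \frac{\|\Sigma_0\|}{n+1}\Big\}\le\mathfrak M_n\le\inf_{\rho>0}\Big\{\rho+\frac{\#\{i:\mu_i(\Sigma_0)>\rho\}}{n_{\rm eff}}\Big\}.\tag{1}$$

## 3 Methodology

The method uses the constants $R,k,K$ of Assumption 2, a small constant $\gamma\in(0,1)$ and a large constant $C_0\ge1$. Set
$$\kappa=\frac{k}{6K},\quad T=\Big\lceil\frac{\log n}{\kappa}\Big\rceil,\quad N=\Big\lfloor\frac n{2T^2}\Big\rfloor,\quad \tau=C_0\sqrt{\frac{\log^3n}{N}},\quad\lambda=\frac{\tau^2}{\gamma^2}.$$
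Thus $\lambda\asymp\log^5n/n$, which is an undersmoothing penalty.

Let $\widehat\Sigma$ be the empirical second-moment operator of the first $\lfloor n/2\rfloor$ source covariates, and put $M=\widehat\Sigma+\lambda I$. For $0\le j\le J:=\lfloor\log_4(1+1/\lambda)\rfloor$, let $\rho_j=4^j\lambda$, and let $\Pi_j$ be the spectral projector of $M$ for $[\rho_j,4\rho_j)$. These projectors sum to the identity. For $v\in\mathcal F$, write $v_j=\Pi_jv$. The noise level of band $j$ at $x$ is
$$h_j(x)=\tau\|\Pi_j\Phi(x)\|_{M^{-1}}\le\tau/\sqrt{\rho_j}=\gamma2^{-j}.\tag{2}$$

We split $f\in\mathcal F$ pointwise into clipped parts and a denoised part:
$$c_j(x)=[f_j(x)]_{2h_j(x)},\qquad u_f(x)=f(x)-\sum_jc_j(x).$$
Given a pilot function $p$ with values in $[-R,R]$, define
$$\Psi_{f,p}(x,y)=\psi\big([u_f]_{R+1},y\big)+\sum_jc_j\,\frac{\psi(p+h_j,y)-\psi(p,y)}{h_j},\qquad \Gamma_f(x)=k\big(u_f-[u_f]_{R+1}\big).\tag{3}$$
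All functions are evaluated at $x$, and terms with $h_j(x)=0$ are omitted. The penalty $\Gamma_f$ supplies curvature outside the range where we assume it.

> **Algorithm 1: Pseudo-labeling for a general convex loss**
>
> **Step 1 (Data splitting).** Compute $M$, $\Pi_j$ and $h_j$. Form $T^2$ disjoint batches of size $N$ from the remaining source data.
>
> **Step 2 (Training).** Set $p=0$ and run $T$ epochs. Each epoch starts from $f=0$ and makes $T$ updates, each on a fresh batch $\mathcal B$:
> $$f\leftarrow f-\frac1{2K}M^{-1}\Big(\frac1N\sum_{(x,y)\in\mathcal B}\big(\Psi_{f,p}(x,y)+\Gamma_f(x)\big)\Phi(x)+\lambda f\Big).$$
> The epoch ends with $p\leftarrow[u_f]_R$. The imputation model $\tilde f$ is the last iterate of the last epoch.
>
> **Step 3 (Pseudo-labeling).** In band $j$, give $x_{0i}$ the pseudo-label $\tilde f_j(x_{0i})$.
>
> **Step 4 (Target fit).** In band $j$, regress the pseudo-labels on the first $4^j$ principal components of the features $\Pi_j\Phi(x_{0i})$. The fit is $V_j\tilde f$. Here $V_j$ projects onto the leading $4^j$ eigenvectors of $\Pi_j\widehat\Sigma_0\Pi_j$, omitting those with eigenvalue zero, and $\widehat\Sigma_0$ is the empirical version of $\Sigma_0$.
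>
> **Output:** $\hat f=\big[\sum_jV_j\tilde f\big]_R$.

**Implementation.** All computations take place in the span of the observed features, so the algorithm runs in polynomial time from the Gram matrix. Steps 1 and 2 do not use the target data. If $n$ is so small that $N=0$ or $\lambda>1$, we output zero.

## 4 Theoretical guarantees on the adaptivity

### 4.1 Assumptions

**Assumption 2 (Signal, curvature and noise).** There are constants $R,L,\sigma>0$, $0<k\le1\le K$ and $s\in[0,1]$ such that the following hold for every $x$, with $\mathcal I=[-R-1,R+1]$.

1. $\|f^*\|_{\mathcal F}\le R$ and $m_x(f^*(x))=0$.
2. On $\mathcal I$, the function $m_x$ is differentiable, $k\le m_x'\le K$, and $|m_x'(u)-m_x'(v)|\le L|u-v|^s$.
3. The envelope $\bar\psi(y)=\sup_{u\in\mathcal I}|\psi(u,y)|$ satisfies $\mathbb E[e^{\bar\psi(y)/\sigma}\mid x]\le2$.

The Hölder condition concerns only the argument $u$. As a function of $x$, the curvature is merely measurable. The GLMs of Weill and Wang satisfy Assumption 2 with $s=1$.

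### 4.2 Main results

**Theorem 1 (Excess risk).** *Let Assumptions 1 and 2 hold with $s>0$. There are $\gamma$ and $C_0$, depending only on $(R,k,K,L,\sigma,s)$, for which Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R(\hat f)\lesssim\log^9n\,\Big(\mathfrak M_n+\frac{d_n^{1-s}}{n_{\rm eff}}\Big)+\frac{\log^2n\,\log n_0}{n_0}.$$

The next theorem shows that both leading terms are needed. Its infima range over all estimators, including those that know $\mathcal P$ and $\mathcal Q$.

**Theorem 2 (Lower bounds).**

*(a) Let $y\mid x\sim G_{f^*(x)}$, where $\mathrm{KL}(G_u\|G_v)\le C_*(u-v)^2$ for $|u|,|v|\le R$. For every kernel and every pair $(\mathcal P,\mathcal Q)$ as in Assumption 1,*
$$\inf_{\hat f}\sup_{\|f^*\|_{\mathcal F}\le R}\mathbb E\|\hat f-f^*\|_{\mathcal Q}^2\ge c(R,C_*)\,\mathfrak M_n .$$

*(b) Let $s\in[0,1]$ and $1\le B\le n$, and let $2\le d\le\sqrt n/2$ be an integer. There are a kernel and distributions $\mathcal Q\ll\mathcal P$ with $d_n\asymp d$, $n/B\le n_{\rm eff}\le3n/B$ and $\mathfrak M_n\le1/n_{\rm eff}$, such that*
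$$\inf_{\hat f}\sup\mathbb E\|\hat f-f^*\|_{\mathcal Q}^2\gtrsim\min\Big\{1,\ \frac{d^{1-s}}{n_{\rm eff}\log^4d}\Big\}.$$
*The supremum is over median regression models satisfying Assumption 2 with $k=1/16$ and $R=K=L=\sigma=1$.*

Under Assumption 2, these are also lower bounds on the excess risk, by (4) in Appendix A.

**Corollary 1 (Universality under Lipschitz curvature).** *Let Assumptions 1 and 2 hold with $s=1$.*

*(i) If $n_0\ge n$ and $\|\Sigma_0\|\ge c_0$, then $\mathbb E\mathcal R(\hat f)\lesssim c_0^{-1}\mathfrak M_n\log^9n$.*

*(ii) If $\mu_i(\Sigma_0)\lesssim i^{-2\alpha}$, then $\mathbb E\mathcal R(\hat f)=\widetilde O\big(n_{\rm eff}^{-2\alpha/(2\alpha+1)}+n_0^{-1}\big)$.*

This follows from Theorem 1 and (1). If $\mathcal F$ contains the constant function, then $\|\Sigma_0\|\ge\|1\|_{\mathcal F}^{-2}$ for every $\mathcal Q$. Theorem 2(a) applies to Example 1 with the exponential family itself, and to Examples 2 and 3 with Gaussian location families. In all these problems, Algorithm 1 is therefore minimax up to logarithms for each individual pair $(\mathcal P,\mathcal Q)$ covered by (i).

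**Corollary 2 (Phase transition).** *Fix $s\in(0,1]$ and $\alpha\ge\beta>1/2$, and let $1\le B\le n\le n_0$. Consider median regression with the constants of Theorem 2(b). Over all kernels and pairs satisfying*
$$\mu_i(\Sigma)\le i^{-2\beta},\qquad\mu_i(\Sigma_0)\le i^{-2\alpha},\qquad n_{\rm eff}\ge n/B,$$
*the minimax excess risk equals, up to factors polylogarithmic in $n$,*
$$\min\Big\{1,\ (B/n)^{\frac{2\alpha}{2\alpha+1}}+B\,n^{-\frac{2\beta+s}{2\beta+1}}\Big\}.$$

The first summand is the least-squares rate. When $\alpha=\beta$, it dominates exactly when $B\le n^s$.

**Remark 1 (Interpretation).** The term $d_n^{1-s}/n_{\rm eff}$ interpolates between two familiar quantities. At $s=1$ it is Wang's overhead $1/n_{\rm eff}$. At $s=0$ it is the bound obtained by fitting the source at rate $d_n/n$ and applying $n_{\rm eff}\|g\|_{\mathcal Q}^2\le n\|g\|_{\mathcal P}^2+\|g\|_{\mathcal F}^2$. With merely bounded curvature, no target-aware method improves on that bound by more than logarithms in the worst case.

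**Remark 2 (Density ratios).** The pair in Theorem 2(b) satisfies $\Sigma_0\preceq B\Sigma$, but its density ratio is of order $n$. The theorem is thus consistent with guarantees for reweighting under a bounded ratio. It shows that second moments cannot replace the ratio when the curvature is rough.

## 5 Proof sketch and key intermediate results

### 5.1 Analysis of the imputation model

Let $\mathcal E$ be the event $\frac12(\Sigma+\lambda I)\preceq M\preceq\frac32(\Sigma+\lambda I)$. It has probability at least $1-3/n$ once $n$ exceeds a constant.

**Theorem 3 (Imputation error).** *In the setting of Theorem 1, let $n$ exceed a constant. Condition on the covariates that define $M$, and suppose $\mathcal E$ holds. Then $\tilde f=f^*+\xi+e$, where*
$$\mathbb P\big(|\langle g,\xi\rangle|>z\tau\|g\|_{M^{-1}}\big)\le2n^{-10z}\quad(g\in\mathcal F,\ z\ge1),\qquad \mathbb E\|e\|_M^2\lesssim\frac{d_n^{1-s}\log^9n}{n}.$$

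For $s=1$, these are the guarantees of undersmoothed ridge regression in a linear model, up to logarithms.

The mechanism is as follows. The noise in band $j$ lies below $h_j$, so it is absorbed by $c_j$ and enters (3) linearly. The finite difference misjudges the curvature by $O(h_j^s)$. Multiplying centered noise by a slightly wrong coefficient creates no bias, so only the signal in that band contributes.

For $s=1$, this contribution is of order $\|h_jf_j^*\|_{\mathcal P}$. We have $h_j\le\tau/\sqrt{\rho_j}$ and $\|f_j^*\|_{\mathcal P}\lesssim\sqrt{\rho_j}$, so it is $O(\tau)$ in every band, whatever the spectrum. The step $h_j$ is also large enough to keep $c_j/h_j$ bounded, so the finite differences cost only logarithmic factors in variance.

### 5.2 Model selection and linear functionals

The pseudo-labels can also rank arbitrary candidates. Let $\|\cdot\|_{n_0}$ be the empirical $L^2$ norm on the target covariates.

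**Corollary 3 (Model selection).** *In the setting of Theorem 1, let $\mathcal G$ be a fixed family of at most $n$ functions with values in $[-R,R]$. Let $\hat g$ minimize $\|g-\tilde f\|_{n_0}$ over $\mathcal G$. Then*
$$\mathbb E\Big(\|\hat g-f^*\|_{n_0}-\min_{g\in\mathcal G}\|g-f^*\|_{n_0}\Big)^2\lesssim d_n^{1-s}\log^9n\,\Big(\frac1{n_{\rm eff}}+\frac{\log n_0}{n_0}\Big).$$

Theorem 3 has a consequence even without covariate shift. For $s=1$, it bounds the conditional mean squared error of $\langle g,\tilde f\rangle$ by $\widetilde O(\langle g,(n\Sigma+I)^{-1}g\rangle)$. For the functional $f\mapsto\mathbb E_{\mathcal P}[wf]$, this is $\widetilde O(\|w\|_{\mathcal P}^2/n)$. Weighted averages of a conditional quantile function are therefore estimable at a nearly parametric rate, for every bounded kernel.

### 5.3 Putting things together

Within band $j$, the noise $\xi$ has variance $O(4^{-j})$ in each direction, and the signal has bounded norm. Keeping $4^j$ target principal components balances the two. The resulting error is of order $\operatorname{Tr}(\Sigma_0\,4^{-j}V_j)$. Up to a logarithmic factor, $4^{-j}V_j$ is feasible in the definition of $\mathfrak M_n$. The remainder $e$ contributes $O\big((n/n_{\rm eff})\|e\|_M^2\big)$. Appendix C gives the details.

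### 5.4 Comparison with Weill and Wang (2026)

| | Weill and Wang (2026) | This paper |
|---|---|---|
| Loss | GLM | Convex, possibly nonsmooth |
| Curvature | Known and Lipschitz | Unknown, dependent on $x$, $s$-Hölder |
| Kernel | Bounded eigenfunctions, $j^{-2}$ decay | Bounded |
| Supports | $\operatorname{supp}\mathcal Q\subseteq\operatorname{supp}\mathcal P$ | Unrestricted |
| Optimality | Worst case over bounded ratios | Each pair for $s=1$; worst case for $s<1$ |
| Type of bound | High probability | Expectation |

Their estimator is simpler and requires fewer constants as input. Our results concern a different algorithm and do not show that theirs remains valid under weaker assumptions.

## 6 Conclusion

Among Hölder conditions, Lipschitz curvature is exactly what is needed for the least-squares theory of covariate shift to hold across convex losses and bounded kernels. Below this threshold, the dimension of the source enters the target risk at a polynomial rate. We have not optimized the logarithmic factors or tested the method numerically. For $s<1$ our lower bound holds in the worst case, and a formula for each individual pair remains open.

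# Appendices

## A Preliminaries

The conditional excess risk of $f$ at $x$ is $\int_{f^*(x)}^{f(x)}m_x(u)\,du$. Clipping $f$ to $[-R,R]$ cannot increase it. For $|f|\le R$,
$$\tfrac k2\|f-f^*\|_{\mathcal Q}^2\le\mathcal R(f)\le\tfrac K2\|f-f^*\|_{\mathcal Q}^2.\tag{4}$$

We use two standard concentration results.

**Lemma A.1** (Wang, 2023, Corollary D.1). *There is a universal constant $C$ with the following property. Let $\widehat\Sigma$ be the empirical second-moment operator of $m\ge3$ i.i.d. vectors of norm at most one, with population version $\Sigma$. If $\lambda\ge C\log m/m$, then with probability at least $1-1/m$,*
$$\tfrac12(\Sigma+\lambda I)\preceq\widehat\Sigma+\lambda I\preceq\tfrac32(\Sigma+\lambda I).$$

**Lemma A.2** (Bernstein's inequality). *Let $X_i$ be martingale differences. Suppose $\mathbb E[|X_i|^q\mid\text{past}]\le q!\,v_ib^{q-2}/2$ for all integers $q\ge2$, with deterministic $v_i$ and $b$. Then $|\sum_iX_i|\le\sqrt{2t\sum_iv_i}+bt$ with probability at least $1-2e^{-t}$.*

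**Proof of (1).** Let $\nu=\|(n\Sigma+I)^{-1/2}\Sigma_0(n\Sigma+I)^{-1/2}\|$. Then $1/n_{\rm eff}=\max\{\nu,1/n\}$ and $\nu\ge\|\Sigma_0\|/(n+1)$. For a unit vector $v$ and $w=(n\Sigma+I)^{-1/2}v$, the operator $w\otimes w$ is feasible. Hence $\mathfrak M_n\ge\nu$.

For the upper bound, let $v_i$ be the eigenvectors of $\Sigma_0$. For feasible $\Omega$, write $\operatorname{Tr}(\Sigma_0\Omega)=\sum_i\mu_i(\Sigma_0)\langle v_i,\Omega v_i\rangle$. Each term is at most $\nu$. The terms with $\mu_i(\Sigma_0)\le\rho$ sum to at most $\rho$. ∎

## B Proof of Theorem 3

Set $\gamma=\varepsilon^{1+1/s}$, where $\varepsilon\in(0,1/6]$ will be chosen small. Until $\varepsilon$ is fixed in Section B.3, the constants hidden by $\lesssim$ do not depend on $\varepsilon$ or $C_0$.

Put $\eta=1/(2K)$ and $Sg=\mathbb E_{\mathcal P}[g(x)\Phi(x)]$. On $\mathcal E$,
$$\|v\|_{\mathcal P}\le\sqrt2\|v\|_M,\qquad\|M^{-1}Sg\|_M\le\sqrt2\|g\|_{\mathcal P},\qquad\sup_x|v(x)|\le\|v\|_M/\sqrt\lambda.\tag{5}$$
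The second bound is the dual of the first. We also use $\|v_j\|_M\le\|v\|_M$ and
$$1\ge\lambda\ge\tau^2\ge1/n,\qquad J+1\le2\log n,\qquad N\lambda\ge\gamma^{-2}\log n.$$

**Lemma B.1.** *If $D$ is a measurable function with values in $[k,K]$, then*
$$\|v-\eta M^{-1}(S[Dv]+\lambda v)\|_M\le(1-2\kappa)\|v\|_M .$$

*Proof.* The self-adjoint operator $Hv=S[Dv]+\lambda v$ lies between $k(\Sigma+\lambda I)$ and $K(\Sigma+\lambda I)$. It therefore lies between $\frac{2k}3M$ and $2KM$. So $I-\eta M^{-1/2}HM^{-1/2}$ has spectrum in $[0,1-2\kappa]$. ∎

### B.1 The linear noise

Fix an epoch and condition on all earlier data, so that $p$ is fixed. Denote its iterates by $f^0=0,\dots,f^T$. Define
$$D_j(x)=\int_0^1m_x'\big(p(x)+zh_j(x)\big)\,dz,\qquad Av=v-\eta M^{-1}\Big(S\Big[\sum_jD_jv_j\Big]+\lambda v\Big).$$
The operator $A$ is linear and, under our conditioning, deterministic. By (2), $|D_j-m_x'(p)|\le L\gamma^s2^{-js}$. Lemma B.1 with $D=m_x'(p)$, together with (5), gives
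$$\|Av\|_M\le(1-2\kappa+C\gamma^s)\|v\|_M\le(1-\kappa)\|v\|_M\tag{6}$$
when $\varepsilon$ is small.

Let $\zeta^t$ be the batch average of $\Psi_{f^t,p}\Phi$ minus its conditional mean given the earlier batches. Define $\chi^t$ in the same way from $\Gamma_{f^t}\Phi$. Set
$$\xi^0=0,\qquad\xi^{t+1}=A\xi^t-\eta M^{-1}\zeta^t,\qquad e^t=f^t-f^*-\xi^t.$$

**Lemma B.2.** *If $C_0$ is a sufficiently large constant, then for all $t\le T$, $g\in\mathcal F$ and $z\ge1$,*
$$\mathbb P\big(|\langle g,\xi^t\rangle|>z\tau\|g\|_{M^{-1}}\big)\le2n^{-10z}.$$
*Consequently, $\mathbb E|\langle g,\xi^t\rangle|^q\le2(\tau\|g\|_{M^{-1}})^q$ for $q=2,4$.*

*Proof.* Normalize so that $\|g\|_{M^{-1}}=1$. Then $\langle g,\xi^t\rangle=-\eta\sum_{l<t}\langle w^l,\zeta^l\rangle$, where $w^l=M^{-1}(A^{t-1-l})^*g$ is deterministic. By (6), $\|w^l\|_M\le(1-\kappa)^{t-1-l}$.

Since $|c_j|\le2h_j$, every iterate satisfies $|\Psi_{f,p}(x,y)|\le(4J+5)\bar\psi(y)$. Let $X$ be the centered version of $\Psi_{f^l,p}(x,y)w^l(x)$ for one observation in batch $l$. Assumption 2 and (5) give
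$$\mathbb E[|X|^q\mid\text{past}]\le q!\,(C\log n)^q\,\|w^l\|_M^2\,\lambda^{-(q-2)/2}.$$
Moreover, $\sum_l\|w^l\|_M^2\le1/\kappa$. By Lemma A.2, with probability at least $1-2n^{-10z}$,
$$|\langle g,\xi^t\rangle|\lesssim\log n\Big(\sqrt{\frac{z\log n}N}+\frac{z\log n}{N\sqrt\lambda}\Big)\lesssim z\sqrt{\frac{\log^3n}N}.$$
The last step uses $N\lambda\ge\log n$. Choose $C_0$ larger than the implied constant. Integrating the tail gives the moment bounds. ∎

Fix a step $t$ and drop its superscript. Call $x$ *regular* if $|\xi_j(x)|\le h_j(x)$ for all $j$, and put
$$Z(x)=\Big(1+\sum_j|\xi_j(x)|\Big)\mathbf 1\{x\text{ is not regular}\}.$$
Apply Lemma B.2 with $g=\Pi_j\Phi(x)$. Each $x$ fails to be regular with probability at most $2(J+1)n^{-10}$. Since $\sum_jh_j\le2\gamma$, the fourth moment of $1+\sum_j|\xi_j(x)|$ is bounded by a constant. The Cauchy–Schwarz inequality and Fubini's theorem give
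$$\mathbb E\|Z\|_{\mathcal P}^2\lesssim1/n\le\lambda.\tag{7}$$

### B.2 The nonlinear remainder

Extend the score to the real line by $\bar m_x(z)=m_x([z]_{R+1})+k(z-[z]_{R+1})$. Its slope lies in $[k,K]$. Let $D_*=m_x'(f^*(x))$. Since $\mathcal I$ contains the unit neighborhood of $f^*(x)$, for almost every $z$ we have
$$|\bar m_x'(z)-D_*|\lesssim(|z-f^*(x)|\wedge1)^s.\tag{8}$$

Put $\bar f=f^*+e$, $a_j=c_j-\xi_j$ and $a=\sum_ja_j$. Then $u_f=\bar f-a$. Averaging (3) over $y$ gives
$$\mathbb E[\Psi_{f,p}+\Gamma_f\mid x,\text{past}]=\bar m_x(\bar f-a)+\sum_jD_jc_j=\bar m_x(\bar f)+\sum_jD_j\xi_j+r,\tag{9}$$
where
$$r=\sum_j(D_j-\bar D)a_j .$$
Here $\bar D$ is the secant slope of $\bar m_x$ between $\bar f-a$ and $\bar f$, and $\bar D=D_*$ if $a=0$.

For $v\in\mathcal F$, define the functions
$$\omega(v)=\sum_j(|v_j|\wedge h_j),\qquad W(v)=\sum_jh_j^s\,(|v_j|\wedge h_j).$$
Also define the numbers
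$$b=(J+1)\|W(f^*)\|_{\mathcal P}+\sqrt\lambda,\qquad\pi(p)=\big\||p-f^*|^{1+s}\big\|_{\mathcal P}.$$

**Lemma B.3.** *For every realization,*
$$\|W(\bar f)\|_{\mathcal P}+\|\omega(\bar f)^{1+s}\|_{\mathcal P}\lesssim b+\gamma^s\|e\|_M,\tag{10}$$
$$\|r\|_{\mathcal P}\lesssim\varepsilon^{-s}b+\varepsilon\|e\|_M+\varepsilon\pi(p)+\|Z\|_{\mathcal P},\tag{11}$$
$$|\Gamma_f|\le|e|+Z,\qquad\pi([u_f]_R)\lesssim b+\|e\|_M+\|Z\|_{\mathcal P}.\tag{12}$$

*Proof of (10).* Both $\omega$ and $W$ are subadditive, so we may treat $f^*$ and $e$ separately. Hölder's inequality gives $\omega(f^*)^{1+s}\le(J+1)^sW(f^*)$. Applied with weights $2^{-j/2}$, it also gives
$$\omega(e)^{1+s}\lesssim\sum_j2^{js/2}(|e_j|\wedge h_j)^{1+s}\le\gamma^s\sum_j2^{-js/2}|e_j|.$$
The last expression bounds $W(e)$ as well. By (5), its $L^2(\mathcal P)$ norm is $O(\gamma^s\|e\|_M)$.

*Proof of (11).* At a regular point, $a_j=[\bar f_j+\xi_j]_{2h_j}-[\xi_j]_{2h_j}$. Therefore
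$$|a_j|\le|\bar f_j|\wedge3h_j,\qquad|a|\le3\omega(\bar f)\le6\gamma\le1.\tag{13}$$
By (8) and the Hölder condition,
$$|D_j-\bar D|\le|D_j-D_*|+|\bar D-D_*|\lesssim h_j^s+|p-f^*|^s+(|e|\wedge1)^s+|a|^s.$$
For $w,z\ge0$ we have $wz^s\le\varepsilon z^{1+s}+\varepsilon^{-s}w^{1+s}$, as one sees by comparing $w$ with $\varepsilon z$. Hence, at a regular point,
$$|r|\lesssim W(\bar f)+\varepsilon^{-s}\omega(\bar f)^{1+s}+\varepsilon|p-f^*|^{1+s}+\varepsilon|e|.$$
At any other point, $\sum_j|a_j|\le4\gamma+\sum_j|\xi_j|\le Z$, so $|r|\le KZ$. Now apply (10) and the identity $\varepsilon^{-s}\gamma^s=\varepsilon$.

*Proof of (12).* We have $|\Gamma_f|\le\operatorname{dist}(f^*+e-a,\mathcal I)$. At a regular point, $f^*-a\in\mathcal I$ by (13). Elsewhere, $|a|\le Z$. This proves the first claim. For the second,
$$\big|[u_f]_R-f^*\big|^{1+s}\le\big(2R\wedge(|e|+|a|)\big)^{1+s}\lesssim|e|+\omega(\bar f)^{1+s}+Z,$$
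and (10) applies. ∎

### B.3 Contraction within and across epochs

Since $\bar m_x(f^*(x))=0$, we can write $\bar m_x(\bar f)=\widetilde De$, where the random function $\widetilde D$ takes values in $[k,K]$. Subtract the recursion for $\xi^t$ from the update for $f^t$ and use (9):
$$e^{t+1}=e^t-\eta M^{-1}\big(S[\widetilde De^t]+\lambda e^t\big)-\eta M^{-1}\big(Sr+\lambda f^*+\chi^t\big).$$
Lemma B.1 applies to the first two terms for every realization. Next, $\|M^{-1}\lambda f^*\|_M\le R\sqrt\lambda\le Rb$. Independence within a batch gives
$$\mathbb E\|M^{-1}\chi^t\|_M^2\le\frac{\mathbb E\|\Gamma_{f^t}\|_{\mathcal P}^2}{N\lambda}\le\gamma^2\,\mathbb E\|\Gamma_{f^t}\|_{\mathcal P}^2 .$$

Let $E_t=(\mathbb E\|e^t\|_M^2)^{1/2}$. Minkowski's inequality with (5), (7), (11) and (12) yields
$$E_{t+1}\le(1-2\kappa+C\varepsilon)E_t+C\varepsilon^{-s}b+C\varepsilon\pi(p).$$
Take $\varepsilon$ small enough that $C\varepsilon\le\kappa$. Since $E_0\le\sqrt2R$ and $(1-\kappa)^T\le1/n\le b$,
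$$E_T\lesssim\varepsilon^{-s}b+\varepsilon\pi(p).\tag{14}$$

By (12), the next pilot $p'$ satisfies
$$\big(\mathbb E[\pi(p')^2\mid p]\big)^{1/2}\le C'\varepsilon^{-s}b+C'\varepsilon\pi(p).$$
Now fix $\varepsilon$ so that, in addition, $C'\varepsilon\le1/2$. The initial pilot has $\pi(0)\le R^{1+s}$. After $T-1$ epochs, Minkowski's inequality gives $(\mathbb E\pi(p)^2)^{1/2}\lesssim b+2^{-T}\lesssim b$.

Take $\xi=\xi^T$ and $e=e^T$ from the last epoch. Lemma B.2 gives the stated tail bound, and (14) gives $\mathbb E\|e\|_M^2\lesssim b^2$.

### B.4 The size of the bias

By (5), $\|f_j^*\|_{\mathcal P}^2\le8\rho_jR^2$. Combining this with (2),
$$\mathbb E_{\mathcal P}[h_j^2(f_j^*)^2]\le8R^2\tau^2.\tag{15}$$
Next, $\Pi_jM^{-1}\preceq2(M+\rho_jI)^{-1}\preceq4(\Sigma+\rho_jI)^{-1}$, so $\mathbb E_{\mathcal P}h_j^2\le4\tau^2\mathcal N(\rho_j)$. Since $\tau^2\ge1/n$ and $\mathcal N$ is nonincreasing,
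$$\mathbb E_{\mathcal P}(|f_j^*|\wedge h_j)^2\lesssim\tau^2\min\{n\rho_j,\mathcal N(\rho_j)\}\le\tau^2d_n.\tag{16}$$
Hölder's inequality combines (15) and (16):
$$\mathbb E_{\mathcal P}\big[h_j^{2s}(|f_j^*|\wedge h_j)^2\big]\le\big(\mathbb E_{\mathcal P}[h_j^2(f_j^*)^2]\big)^s\big(\mathbb E_{\mathcal P}(|f_j^*|\wedge h_j)^2\big)^{1-s}\lesssim\tau^2d_n^{1-s}.$$
Therefore $b^2\lesssim(J+1)^4\tau^2d_n^{1-s}+\lambda\lesssim d_n^{1-s}\log^9n/n$. ∎

## C Proofs of Theorem 1 and Corollary 3

Both statements are trivial for bounded $n$, because $n_{\rm eff}\le n$ and the losses in question are bounded.

Let $\lambda_0=C\log n_0/n_0$. By Lemma A.1, outside an event of probability at most $3/n+1/n_0$, the event $\mathcal E$ holds and
$$\Sigma_0\preceq2\widehat\Sigma_0+\lambda_0I,\qquad\widehat\Sigma_0\preceq2\Sigma_0+\lambda_0I.\tag{17}$$
The exceptional event contributes $O(1/n+1/n_0)$. On its complement, condition on the covariates that define $M$ and $\widehat\Sigma_0$. Theorem 3 still applies, since $\tilde f$ does not use the target data. Also,
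$$n_{\rm eff}\Sigma_0\preceq n\Sigma+I\preceq2nM.\tag{18}$$

**Proof of Theorem 1.** Write
$$\sum_jV_j\tilde f-f^*=\sum_j\Delta_j+\sum_jV_je,\qquad\Delta_j=V_j\xi-(\Pi_j-V_j)f^*.$$
The range of $V_j$ lies in band $j$, so $\|V_je\|_M^2\le4\rho_j\|e_j\|_{\mathcal F}^2\le4\|e_j\|_M^2$. The bands are orthogonal for the inner product defined by $M$. Hence (18) gives
$$\mathbb E\Big\|\sum_jV_je\Big\|_{\mathcal Q}^2\le\frac{8n}{n_{\rm eff}}\mathbb E\|e\|_M^2\lesssim\frac{d_n^{1-s}\log^9n}{n_{\rm eff}}.$$

Let $\Omega_j=4^{-j}V_j$ and $\nu_j=\operatorname{Tr}(\widehat\Sigma_0\Omega_j)$. Thus $\nu_j$ is the average of the $4^j$ largest eigenvalues of $\Pi_j\widehat\Sigma_0\Pi_j$, padded with zeros if necessary. Every unit vector $g$ in band $j$ satisfies $\mathbb E\langle g,\xi\rangle^2\le2\tau^2/\rho_j\le4^{-j}$. Expanding in the eigenvectors gives
$$\mathbb E\|V_j\xi\|_{\widehat\Sigma_0}^2\le\nu_j,\qquad\mathbb E\|V_j\xi\|_{\mathcal F}^2\le1.$$
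Each omitted eigenvalue is at most $\nu_j$, so $\|(\Pi_j-V_j)f^*\|_{\widehat\Sigma_0}^2\le R^2\nu_j$. Using both parts of (17) and $\operatorname{Tr}\Omega_j\le1$, we obtain
$$\mathbb E\|\Delta_j\|_{\mathcal Q}^2\lesssim\nu_j+\lambda_0\lesssim\operatorname{Tr}(\Sigma_0\Omega_j)+\lambda_0.$$

Finally,
$$\Omega_j\preceq4^{-j}\Pi_j\preceq4\lambda M^{-1}\preceq8n\lambda(n\Sigma+I)^{-1}.$$
Thus $\Omega_j/(8n\lambda)$ is feasible in the definition of $\mathfrak M_n$. It follows that
$$\mathbb E\Big\|\sum_j\Delta_j\Big\|_{\mathcal Q}^2\lesssim(J+1)^2(n\lambda\,\mathfrak M_n+\lambda_0)\lesssim\mathfrak M_n\log^7n+\lambda_0\log^2n.$$
Clipping does not increase the error, and (4) completes the proof. ∎

**Proof of Corollary 3.** We follow the selection argument of Wang (2023). Let $g^\circ$ be the best member of $\mathcal G$, and set
$$U=\|e\|_{n_0}+\max_{g\in\mathcal G}\frac{|\langle g-g^\circ,\xi\rangle_{n_0}|}{\|g-g^\circ\|_{n_0}},$$
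with the convention $0/0=0$. The definition of $\hat g$ implies
$$\|\hat g-f^*\|_{n_0}^2-\|g^\circ-f^*\|_{n_0}^2\le2\langle\hat g-g^\circ,\xi+e\rangle_{n_0}\le2U\big(\|\hat g-f^*\|_{n_0}+\|g^\circ-f^*\|_{n_0}\big).$$
So the difference of the two norms is at most $2U$.

By (17) and (18), $\widehat\Sigma_0\preceq\Lambda M$ with $\Lambda=4n/n_{\rm eff}+n\lambda_0$. Each ratio in $U$ therefore has the form $|\langle w,\xi\rangle|$, where $w$ is fixed and $\|w\|_{M^{-1}}^2\le\Lambda$. Theorem 3 and a union bound over at most $n$ candidates give $\mathbb EU^2\lesssim\Lambda(\tau^2+\mathbb E\|e\|_M^2)$, which proves the claim. ∎

## D Proofs of Theorem 2 and Corollary 2

### D.1 Proof of Theorem 2(a)

This is Assouad's argument. Fix a feasible $\Omega$ with $\operatorname{Tr}(\Sigma_0\Omega)>0$. Choose finitely many orthonormal eigenvectors $v_i$ of $\Omega^{1/2}\Sigma_0\Omega^{1/2}$ whose eigenvalues are positive and sum to at least half its trace. The functions $w_i=\Omega^{1/2}v_i$ are orthogonal in $L^2(\mathcal Q)$ and satisfy
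$$\sum_i\|w_i\|_{\mathcal Q}^2\ge\tfrac12\operatorname{Tr}(\Sigma_0\Omega),\qquad\sum_i\|w_i\|_{\mathcal F}^2\le1,\qquad n\|w_i\|_{\mathcal P}^2\le1.$$

For uniform random signs $\delta_i$, let $f_\delta=c\sum_i\delta_iw_i$, where $c=\min\{R/2,(8C_*)^{-1/2}\}$. By Markov's inequality, $\|f_\delta\|_{\mathcal F}\le R$ with probability at least $3/4$. So, for each $i$, at least half of the edges of the cube in direction $i$ have both endpoints in the ball.

Across such an edge, the Kullback–Leibler divergence between the data laws is at most $4C_*c^2\le1/2$. By Pinsker's inequality, every test of $\delta_i$ has average error at least $1/4$ on that edge. Now
$$\|\hat f-f_\delta\|_{\mathcal Q}^2\ge c^2\sum_i\|w_i\|_{\mathcal Q}^2\,\mathbf 1\{\operatorname{sign}\langle\hat f,w_i\rangle_{\mathcal Q}\ne\delta_i\}.$$
Averaging over the admissible sign vectors bounds the maximum risk below by $c^2\operatorname{Tr}(\Sigma_0\Omega)/16$. Taking the supremum over $\Omega$ finishes the proof. ∎

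### D.2 Proof of Theorem 2(b)

**The design.** Put $w=d^2/n\le1/4$, $\varrho^2=\min\{1,4/(Bw)\}$ and $\varrho_0^2=Bw\varrho^2/4\le1$. Let $e_0,\dots,e_d$ be orthonormal vectors. The covariate space is as follows.

| Point | Feature | Source mass |
|---|---|---|
| $(i,\pm)$, for $1\le i\le d$ | $(\varrho e_0\pm e_i)/2$ | $d/(2n)$ each |
| $x_\circ$ | $\varrho_0e_0$ | $1/(8n)$ |
| a null point | $0$ | the remainder |

Let $\mathcal Q$ be the point mass at $x_\circ$. The operator $\Sigma$ has eigenvalue $d/(4n)$ on $e_1,\dots,e_d$ and eigenvalue $\varrho_0^2(1/B+1/(8n))$ on $e_0$. Hence $d_n\asymp d$ and
$$n_{\rm eff}=\min\{n,\ n/B+1/8+\varrho_0^{-2}\}\in[n/B,\,3n/B].$$
Since $\Sigma_0$ has rank one, (1) gives $\mathfrak M_n\le1/n_{\rm eff}$.

**The response laws.** Set
$$m=\lceil\log_4d\rceil,\qquad h=\frac1{28(m+2)\sqrt d},\qquad\epsilon=\frac{h^{1+s}}2,\qquad G(y)=y+\epsilon\cos(y/h).$$
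Then $1/2\le G'\le3/2$ and $|G'(u)-G'(v)|\le|u-v|^s$.

For $|t|\le1$, let $F_t$ have distribution function $1/2+(G(y)-t)/8$ on $[-2,2]$, with its remaining mass at $-3$ and $3$. Its median is $G^{-1}(t)$. We take $y\mid x\sim F_{G(f^*(x))}$. This model satisfies Assumption 2 with the stated constants whenever $\|f^*\|_{\mathcal F}\le1$ and $|f^*|\le1/2$.

Only the two atoms depend on $t$, and under $F_0$ each has mass at least $3/16$. Thus
$$\frac{dF_t}{dF_0}=1+t\,z(y),\qquad\mathbb E_{F_0}z=0,\qquad|z|\le1.\tag{19}$$

**Two priors.** Let $a_0=0$ and $a_1=\min\{\epsilon/2,\varrho/4\}$. For $a\in\{a_0,a_1\}$, consider the equation
$$G(a+\vartheta)+G(a-\vartheta)=2a+2\epsilon\cos(a/h)\cos(\vartheta/h)=0.$$
It has a solution $\vartheta_a$, because $a\le\epsilon/2$ and $\cos(a/h)\ge1/2$. Every $\vartheta\in\vartheta_a+2\pi h\mathbb Z$ is also a solution. As $\vartheta$ runs through this set,
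$$t=G(a+\vartheta)=-G(a-\vartheta)$$
runs through a coset of $2\pi h\mathbb Z$. Denote the two cosets by $\mathcal L_0$ and $\mathcal L_1$.

There are probability measures on $\mathcal L_0$ and $\mathcal L_1$, supported in $[0,2\pi h(m+2)]$, whose first $m$ moments agree. If the cosets coincide, use a common point mass. Otherwise, the $m+2$ smallest nonnegative points $t_l$ of their union alternate between the two cosets. The divided-difference weights $\prod_{l'\ne l}(t_l-t_{l'})^{-1}$ alternate in sign and annihilate all polynomials of degree at most $m$. Their normalized positive and negative parts give the two measures.

On these supports, both $|t|$ and $|\vartheta|\le|t|+h$ are at most $1/(4\sqrt d)$.

Under hypothesis $\iota\in\{0,1\}$, draw $d$ values of $t$ independently from the measure on $\mathcal L_\iota$. Let $\vartheta_1,\dots,\vartheta_d$ be the corresponding solutions, and set
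$$f^*=\frac{2a_\iota}{\varrho}e_0+2\sum_{i=1}^d\vartheta_ie_i .$$
Then $\|f^*\|_{\mathcal F}^2\le1/2$, $f^*(i,\pm)=a_\iota\pm\vartheta_i$ and $f^*(x_\circ)=a_\iota\sqrt{Bw}$. All values of $f^*$ lie in $[-1/2,1/2]$. The squared separation at the target point is
$$Bwa_1^2\gtrsim\min\{1,Bw\epsilon^2\}\gtrsim\min\Big\{1,\frac{Bd^{1-s}}{n\log^4d}\Big\}.\tag{20}$$

**Indistinguishability.** The source sample contains $x_\circ$ with probability at most $1/8$. Responses at the null point have the same law under both hypotheses. Given the covariates, the cells $\{(i,+),(i,-)\}$ are independent under each mixture.

Suppose a cell has parameter $t$ and contains $n_i$ observations, with signs $\delta_l$. Its responses have laws $F_{\delta_lt}$. By (19), their likelihood ratio with respect to $F_0^{\otimes n_i}$ is
$$\prod_l\big(1+t\delta_lz(y_l)\big)=\sum_qt^qY_q,$$
where the $Y_q$ are orthogonal and $\mathbb EY_q^2\le\binom{n_i}q$. The terms with $q\le m$ cancel in the difference of the two mixtures.

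Since $n_i\sim\mathrm{Bin}(n,d/n)$, we have $\mathbb E\binom{n_i}q\le d^q$. The expected squared $L^2$ norm of the difference is therefore at most
$$4\sum_{q>m}(16d)^{-q}d^q\le16^{-m}.$$
Each cell thus contributes at most $4^{-m}/2\le1/(2d)$ to the expected total variation distance. The two mixtures are within $1/8+1/2=5/8$ in total variation. Le Cam's two-hypothesis bound and (20) complete the proof. ∎

### D.3 Proof of Corollary 2

**Upper bound.** The source decay gives $\mathcal N(\rho)\lesssim\rho^{-1/(2\beta)}$, and hence $d_n\lesssim n^{1/(2\beta+1)}$. By (1), $\mathfrak M_n\lesssim(B/n)^{2\alpha/(2\alpha+1)}$. Apply Theorem 1 and the trivial bound $\mathcal R(\hat f)\lesssim1$.

**Lower bound, first summand.** On the nonnegative integers, let $\Phi(0)=0$, and let $\Phi(i)=e_i$ be orthonormal for $i\ge1$. Take $\mathcal Q(i)\propto i^{-2\alpha}$ for $i\ge1$. Let $\mathcal P(i)=\mathcal Q(i)/B$ for $i\ge1$, with the remaining mass at $0$. This pair belongs to the class.

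For $q=\lceil(n/B)^{1/(2\alpha+1)}\rceil$, the operator $\Omega=(2q)^{-1}\sum_{i=q+1}^{2q}e_i\otimes e_i$ is feasible, because $n\mathcal P(i)\le q$ for $i>q$. Hence $\mathfrak M_n\gtrsim q^{-2\alpha}$. Apply Theorem 2(a) to the laws $F_t$ of Section D.2 with $G(y)=y$. These laws satisfy Assumption 2. They also satisfy the divergence condition, since their atoms have mass at least $1/8$.

**Lower bound, second summand.** For large $n$, apply Theorem 2(b) with $d=\lfloor n^{1/(2\beta+1)}/2\rfloor$. In that construction, $\Sigma_0$ has rank one and $\Sigma$ has rank $d+1$. All eigenvalues of $\Sigma$ except possibly the largest are at most $d/(4n)\le(d+1)^{-2\beta}$. The pair therefore belongs to the class, and
$$\frac{d^{1-s}}{n_{\rm eff}}\asymp B\,n^{-\frac{2\beta+s}{2\beta+1}}.$$
Taking the larger of the two lower bounds proves the corollary. ∎
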